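\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\begin{center}
{\Large\bf The exact minimax rate for pointwise estimation of the probability density function of regression errors}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$
Y=m(X)+\varepsilon ,
$$
where $X$ is $d$-dimensional and the centered error $\varepsilon$ is independent of $X$. The function $m$ is unknown and has H\"older smoothness $s>0$. The density $f$ of $\varepsilon$ has smoothness $\beta>1$. We determine how accurately $f(e)$ can be estimated at a given point $e$.

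For $s=\beta=2$, Samb (2011, Theorem 4.3; 2012) applies a kernel estimator to Nadaraya--Watson residuals and obtains the rate $n^{-2/5}$ for $d\le2$ and $n^{-6/(2d+11)}$ for $d\ge3$. Gy\"orfi and Walk (2013) show, for compactly supported and twice differentiable $f$, that partitioning residuals cause no loss when $d\le 3$. With one covariate, Efromovich (2005) matches the integrated risk available when the errors are observed, and Plancade (2009) bounds the pointwise risk by the larger of the rate for observed errors and the rate for estimating $m$. These works leave open what an unknown $m$ must cost when $d$ is large.

We prove that, for all $s>0$, $\beta>1$ and $d\geq1$, the minimax rate is
$$
r_n=n^{-\beta/(2\beta+1)}+\rho_n^{\beta}+n^{-4s/(4s+d)},
\qquad
\rho_n=\frac{1}{\ln n}\left(\frac{\ln n}{n}\right)^{s/(2s+d)} .
$$
The upper and lower bounds agree up to constants. For $s=\beta=2$ the rate is $n^{-2/5}$ if $d\le6$, and $n^{-4/(d+4)}(\ln n)^{-(2d+4)/(d+4)}$ if $d\ge7$.

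The main contribution is the second term. It corresponds to the bandwidth $\rho_n$, which is smaller than the error $n^{-s/(2s+d)}$ of the best regression estimator. We reach it by correcting the kernel with a product of random differential operators, one for each of about $\ln\ln n$ spatial scales. For the lower bound we show that a random $m$ conceals the sign of an oscillation of $f$.

Several ingredients are borrowed. Gaining a logarithm by unbiased estimation of an approximation of growing degree is an idea of Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Taylor expansions built from products of independent estimators are studied by Koltchinskii and Li (2023). Oscillating alternatives are classical in deconvolution (Fan, 1991). The third term of $r_n$ is the known rate for the error variance (Robins et al., 2008; Shen et al., 2020). To handle it we adapt the lower bound of Shen et al.\ and the approach to cubic functionals of Kerkyacharian and Picard (1996) and Tchetgen et al.\ (2008).

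\section{Construction of the estimator}

Let $X$ have density $g$ on $[0,1]^d$, let $L\ge1$ be the bound appearing in Section 2, and put $\ell=\lceil\beta\rceil-1\ge1$. Throughout, $n$ is large, and $c,C$ are positive constants depending only on $s,\beta,d,L,e$. Write $\langle t\rangle$ for the smallest integer power of $2$ that is at least $t$. For such a power $h\le1$, the $h$-cells are the cubes of the regular partition of $[0,1]^d$ with side $h$. On each cell, $\psi$ is the vector obtained by rescaling the argument of a fixed orthonormal basis, in $L^2([0,1]^d)$, of the polynomials of degree less than $s$.

An \emph{$(h,N)$-fit} is computed from a block of $\lceil2LNh^{-d}\rceil$ observations. On each $h$-cell it is the least squares polynomial of degree less than $s$, based on the first $N$ observations of the block that fall in the cell. It is set to $0$ on the cell if there are fewer than $N$ of them, or if $\Gamma=N^{-1}\sum\psi(X_i)\psi(X_i)^\top$ has an eigenvalue below $1/(2L^2)$. All the fits below use disjoint blocks from the first half of the sample. The last $\nu=\lfloor n/2\rfloor$ indices form the set $I$. Given $r$ separate $(h,N)$-fits $\wh m_1,\ldots,\wh m_r$, put
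$$
\wh M_r(h,N)=\frac1\nu\sum_{i\in I}\prod_{a=1}^r\big(Y_i-\wh m_a(X_i)\big).
$$
We now define a pilot estimator $\wt m$, with residuals $\wh\varepsilon_i=Y_i-\wt m(X_i)$, a bandwidth $b$, polynomials $P_x$, and moment estimators $\wh M_1,\ldots,\wh M_\ell$. Let $c_0=1/(100L)$.

\medskip\noindent
{\bf Case I: $d\le(2\beta-1)s$.} Let $h=\langle n^{-1/(2s+d)}\rangle$, and let $\wt m$ be an $(h,\lfloor c_0h^{-2s}\rfloor)$-fit truncated to $[-L,L]$. Set $b=n^{-1/(2\beta+1)}$, $P_x\equiv1$ and $\wh M_r=\nu^{-1}\sum_{i\in I}\wh\varepsilon_i^{\,r}$.

\medskip\noindent
{\bf Case II: $d>(2\beta-1)s$.} Let $k=\lceil\ln n\rceil$, $J=\lceil s^{-1}\log_2k\rceil$ and $h_0=\langle(k/n)^{1/(2s+d)}\rangle$. For $0\le j\le J$ set
$$
h_j=2^{-j}h_0,\quad
N_j=\lfloor c_02^{-j(d+1)}h_0^{-2s}\rfloor,\quad
k_j=\lceil\eta k2^{-js}\rceil+j+\ell,\quad
b=\frac{5Ah_0^s}{\eta k}\asymp\rho_n .
$$
The constants $A$ (large) and $\eta\in(0,1/2]$ (small) are fixed in the proof of Proposition \ref{PF}. A fit of level $j$ is an $(h_j,N_j)$-fit. Let $\wt m$ be the pointwise median of $2k+1$ fits of level $0$. For $1\le a\le k_j$, let $D_{ja}$ be a new fit of level $j$ minus a new fit of level $j-1$ if $j\ge1$, and a new fit of level $0$ minus $\wt m$ if $j=0$. Set $\wh M_r=\wh M_r(h_J,N_J)$ and
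\begin{equation}
P_x(z)=\prod_{j=0}^J\left(\sum_{r=0}^{k_j}\frac{z^r}{r!}\prod_{a=1}^rD_{ja}(x)\right).
\label{P}
\end{equation}
Level $j$ uses at most $5k$ blocks, each of size at most $3Lc_02^{-j}n/k$. The total is at most $0.3n$ observations.

\medskip
Let $K$ be the kernel whose Fourier transform is a fixed even $C^\infty$ function with values in $[0,1]$, equal to $1$ near $0$ and to $0$ outside $[-1,1]$. Write $K_b=b^{-1}K(\cdot/b)$ and let $\partial$ denote differentiation. In both cases define
$$
\wh F_q=\frac1\nu\sum_{i\in I}\big[P_{X_i}(\partial)K_b^{(q)}\big](e-\wh\varepsilon_i),\qquad 0\le q\le\ell .
$$

When $\beta>2$ we also need estimators $\wh\kappa_r$ of the cumulants $\kappa_r$ of $\varepsilon$, $2\le r\le\ell$. Let $h_*=\langle((\ln n)^3/n)^{1/d}\rangle$ and $N_*=\lceil(\ln n)^2\rceil$. If $d\le4s$ or $r\ge4$, obtain $\wh\kappa_r$ by substituting $\wh M_1(h_*,N_*),\ldots,\wh M_r(h_*,N_*)$ in the polynomial that expresses the $r$th cumulant through moments. The blocks required have size $o(n)$.

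If $d>4s$ and $r\in\{2,3\}$, put $t_0=\langle n^{-1/d}\rangle$, $t_2=\langle n^{-2/(4s+d)}\rangle$ and $t_1=\langle\sqrt{t_0t_2}\rangle$. Let $\Pi_t(x,x')$ be the kernel of the orthogonal projection $\Pi_t$ of $L^2([0,1]^d)$ on the functions that are polynomials of degree less than $s$ on each $t$-cell. Given $q_1,q_2,q_3$, let $\wh u_j(x)$, $\wh v_j(x)$, $\wh w_j(x)$ be the averages of $Y_i^q\Pi_{t_j}(x,X_i)$ over the three thirds of the sample, with $q=q_1,q_2,q_3$ respectively. Set
\begin{equation}
\wh\Theta_{q_1q_2q_3}=\int\wh u_2\wh v_2\wh w_2+\sum_{j=1}^2(-1)^{j+1}\int(\wh u_j-\wh u_0)(\wh v_j-\wh v_0)(\wh w_j-\wh w_0),
\label{Theta}
\end{equation}
$$
\wh\kappa_2=\frac{\wh\Theta_{200}-\wh\Theta_{110}}{\max(1,\wh\Theta_{000})},\qquad
\wh\kappa_3=\frac{\wh\Theta_{300}-3\wh\Theta_{210}+2\wh\Theta_{111}}{\max(1,\wh\Theta_{000})}.
$$

Before any further use, each estimated moment, each $\wh\kappa_r$ and each $\wh F_q$ is truncated to $[-C_0,C_0]$. Here $C_0=C_0(\beta,L)$ bounds the moments of $|\varepsilon|+2L$ and the $|\kappa_r|$ up to order $\ell$, so truncation will never increase an error. The estimator is
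\begin{equation}
\wh f_n(e)=\sum_{q=0}^\ell(-1)^q\,\wh\gamma_q\wh F_q,
\qquad
\sum_{q\ge0}\wh\gamma_qz^q=\frac{\exp\big(\sum_{r=2}^\ell\wh\kappa_rz^r/r!\big)}{1+\sum_{r=1}^\ell\wh M_rz^r/r!},
\label{est}
\end{equation}
where the second identity is between formal power series. For $\beta\le2$ it reduces to $\wh f_n(e)=\wh F_0+\wh M_1\wh F_1$.

\section{Assumptions}

A function is in $\cH^t(L)$ if its derivatives of orders $0,\ldots,\lceil t\rceil-1$ are bounded by $L$, and those of order $\lceil t\rceil-1$ are H\"older continuous with exponent $t-\lceil t\rceil+1$ and constant $L$.

\medskip\noindent
$\bf(A_1)$ {\it The covariate takes values in $[0,1]^d$, where its density satisfies $1/L\le g\le L$.}

\medskip\noindent
$\bf(A_2)$ {\it The regression function $m$ is in $\cH^s(L)$.}

\medskip\noindent
$\bf(A_3)$ {\it The error is independent of $X$, with $\E\varepsilon=0$ and $\E\varepsilon^{2\ell}\le L$.}

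\medskip\noindent
$\bf(A_4)$ {\it The error density $f$ is in $\cH^\beta(L)$.}

\medskip\noindent
$\bf(A_5)$ {\it If both $\beta>2$ and $d>4s$, then $g\in\cH^s(L)$.}

\medskip
The density $g$ is unknown. For $\beta\le2$ it need not be continuous, and two moments of $\varepsilon$ suffice. Samb (2012) requires two derivatives of $g$ and six moments. The setting of that paper reduces to ours, with $s=\beta=2$ and some $L$, on keeping the observations whose covariate lies in a fixed cube inside the trimming set. Assumption $(A_5)$ serves only to estimate $\kappa_2$ and $\kappa_3$. For the effect of a rough design on variance estimation, see Aronow and Lopatto (2026) and Dobriban et al.\ (2026).

\section{Main theorem and auxiliary results}

Let $\mathcal P$ be the set of laws satisfying $(A_1)$--$(A_5)$. Let $\cR_n=\inf_{T_n}\sup_{\mathcal P}\E|T_n-f(e)|$, where the infimum is over all estimators. Fix $L_0=L_0(\beta)\ge1$ such that the centered normal densities with variance in $[1/2,4]$ lie in $\cH^\beta(L_0/2)$ and have $2\ell$th moment at most $L_0/2$.

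\begin{thm}\label{main}
Let $d\ge1$, $s>0$, $\beta>1$, $L\ge L_0$ and $e\in\R$. For all large $n$,
$$
c\,r_n\le\cR_n\le\sup_{\mathcal P}\E\big|\wh f_n(e)-f(e)\big|\le C\,r_n .
$$
In particular, the rate $n^{-\beta/(2\beta+1)}$ for observed errors is attainable if and only if $d/s\le\min\{2\beta-1,\,4+4/\beta\}$.
\end{thm}

The third term of $r_n$ is negligible when $\beta\le3$, and the second when $\beta\ge4$. The lower bound holds even if $X$ is known to be uniform. The estimator depends on $s,\beta,L$; neither adaptation nor the case $\beta\le1$ is treated here.

We use the following convention in the analysis. Each block is prolonged into an infinite i.i.d.\ sequence, so that every cell receives its $N$ observations. \emph{The restrictions of a fit to different cells are then independent.} In an original block the expected count of a cell is at least $2N$, and always $N\ge(\ln n)^2$. By the Chernoff bound, the convention changes some fit with probability at most $n\exp(-(\ln n)^2/4)$. Since $\wh f_n(e)$ is bounded, its risk changes by $o(1/n)$.

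In Case II, let $m_j(x)$ be the expectation of a fit of level $j$ at $x$. Put $\Delta=m-\wt m$ in Case I and $\Delta=m-m_J$ in Case II. Define
$$
F(y)=\int f\big(y-\Delta(x)\big)g(x)\,dx,\qquad
M_r=\int y^rF(y)\,dy,\qquad
\delta=\Big(\int|\Delta|^\beta g\Big)^{1/\beta}.
$$
The theorem follows from four propositions, the first two of which hold uniformly over $\mathcal P$.

\begin{prop}\label{PF}
Under $(A_1)$--$(A_4)$, $\E\delta^\beta\le Cb^\beta$, and
$\E\big[\delta^q\,|\wh F_q-F^{(q)}(e)|\big]\le Cb^\beta$ for $0\le q\le\ell$.
\end{prop}

\begin{prop}\label{PM}
Under $(A_1)$--$(A_5)$,
$$
\sum_{r=1}^\ell\E|\wh M_r-M_r|+\sum_{r=2}^\ell\E|\wh\kappa_r-\kappa_r|
\le Cn^{-1/2}(\ln n)^C+Cn^{-4s/(4s+d)} .
$$
\end{prop}

\begin{prop}\label{PL}
If $L\ge L_0$, then $\cR_n\ge c\rho_n^\beta$.
\end{prop}

\begin{prop}\label{PV}
If $L\ge L_0$, then $\cR_n\ge c\big(n^{-\beta/(2\beta+1)}+n^{-4s/(4s+d)}\big)$.
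\end{prop}

\section{Intermediate results for the propositions}

\begin{lem}\label{Lfit}
Assume $(A_1)$--$(A_3)$, $h\ge n^{-1/d}$ and $N\ge(\ln n)^2$. An $(h,N)$-fit $\wh m$ satisfies, on every $h$-cell $S$,
$$
\sup_S|\E\wh m-m|\le Ch^s,\qquad
\E\sup_S|\wh m-m|^{2\ell}\le C\big(h^s+N^{-1/2}\big)^{2\ell}.
$$
\end{lem}

For a power series $Q(z)=\sum_r a_rz^r$, write $\|Q\|_b=\sum_r|a_r|b^{-r}$. This norm is submultiplicative.

\begin{lem}\label{Lker}
Let $u\in\cH^\beta(L)$ be a density, $b\le1$ and $G=K_b*u$. With $C$ independent of $r$,
\begin{align}
&\|G^{(r)}-u^{(r)}\|_\infty\le Cb^{\beta-r}\quad(r\le\ell),
&&\int\big(K_b^{(r)}\big)^2\le b^{-2r-1}\quad(r\ge0),\label{K1}\\
&\|G^{(r)}\|_\infty\le Cb^{\beta-r}\quad(r>\ell),
&&\|G^{(r)}\|_\infty\le Cb^{1-r}\quad(r\ge1).\label{K2}
\end{align}
If $\|Q\|_b<\infty$ and $Q_t(z)=\exp(tz)Q(z)$, then $[Q_t(\partial)G^{(q)}](y)=[Q(\partial)G^{(q)}](y+t)$ for all $q\ge0$ and $t,y\in\R$.
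\end{lem}

\begin{lem}\label{Lcub}
Assume $(A_1)$--$(A_5)$, $\beta>2$ and $d>4s$. Let $p_q(x)=g(x)\E[Y^q|X=x]$. For $q_1,q_2,q_3\in\{0,\ldots,\ell\}$,
$$
\E\Big|\wh\Theta_{q_1q_2q_3}-\int p_{q_1}p_{q_2}p_{q_3}\Big|\le Cn^{-4s/(4s+d)}.
$$
\end{lem}

\begin{lem}\label{Lclu}
Let $X_1,\ldots,X_n$ be independent and uniform on $[0,1]^d$, and mark each index independently with probability $p$. Join two marked indices if $\|X_i-X_j\|_\infty\le2h$, and call the connected components clusters. Suppose that $nph^d\le n^{-\zeta}$ for a fixed $\zeta>0$, and fix an integer $R>1/\zeta$. With probability tending to one, no cluster has more than $R$ elements.
\end{lem}

\noindent These four lemmas are proved in the appendix.

\section{Proofs of the theorem and of the auxiliary results}

\subsection*{Proof of Theorem \ref{main}}

Propositions \ref{PL} and \ref{PV} give the lower bound. For the upper bound, define $\gamma_q$ as in (\ref{est}), with $\kappa_r$ and $M_r$ in place of their estimators, and let $\mu_r=\int\Delta^rg$. For given $\Delta$, the function $F$ is the density of the independent sum $\varepsilon+\Delta(X)$. Since $\E\varepsilon=0$, we have, modulo $z^{\ell+1}$,
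$$
\sum_{r=0}^\ell\frac{M_rz^r}{r!}\equiv\exp\Big(\sum_{r=2}^\ell\frac{\kappa_rz^r}{r!}\Big)\sum_{r=0}^\ell\frac{\mu_rz^r}{r!}.
$$
Hence $\gamma_0=1$ and $\sum_{q+r=t}\gamma_q\mu_r/r!=0$ for $1\le t\le\ell$. As $|\mu_r|\le\delta^r$, induction gives $|\gamma_q|\le C\delta^q$. By Taylor's formula and $(A_4)$,
$$
F^{(q)}(e)=\sum_{r=0}^{\ell-q}\frac{(-1)^r\mu_r}{r!}f^{(q+r)}(e)+O(\delta^{\beta-q}).
$$
Multiplying by $(-1)^q\gamma_q$ and summing yields $\sum_{q\le\ell}(-1)^q\gamma_qF^{(q)}(e)=f(e)+O(\delta^\beta)$.

Each $\gamma_q$ is a polynomial in the moments and cumulants, hence a Lipschitz function of them on bounded sets. Because of the truncation,
$$
|\wh f_n(e)-f(e)|\le C\Big(\delta^\beta+\sum_{q=0}^\ell\delta^q|\wh F_q-F^{(q)}(e)|+\sum_{r=1}^\ell|\wh M_r-M_r|+\sum_{r=2}^\ell|\wh\kappa_r-\kappa_r|\Big).
$$
Now apply Propositions \ref{PF} and \ref{PM}, noting that $b^\beta\le Cr_n$ and $n^{-1/2}(\ln n)^C=o(r_n)$. The last statement follows by comparing the three terms of $r_n$.\eop

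\subsection*{Proof of Proposition \ref{PF}}

In Case I, Lemma \ref{Lfit} and $\beta\le2\ell$ give $\E\delta^\beta\le Cn^{-\beta s/(2s+d)}\le Cb^\beta$. Given $\wt m$, the residuals are i.i.d.\ with density $F\in\cH^\beta(L)$. By (\ref{K1}), the conditional bias of $\wh F_q$ is $O(b^{\beta-q})$, and its conditional variance is at most $C/(nb^{2q+1})=Cb^{2\beta-2q}$. Since $\E\delta^q\le Cb^q$, the result follows.

In Case II, $\Delta$ is deterministic and $\delta\le Ch_J^s\le Ch_0^s/k\le Cb$. It remains to show that
\begin{equation}
\E|\wh F_q-F^{(q)}(e)|\le Cb^{\beta-q}.
\label{goal}
\end{equation}

\smallskip\noindent{\it The pilot.} By Lemma \ref{Lfit} and Markov's inequality, there is $C'$ such that the uniform error of a fit of level $0$ on a given cell exceeds $C'h_0^s$ with probability at most $\exp(-4)$. The probability that this happens for at least $k+1$ of $2k+1$ fits is at most $2^{2k+1}\exp(-4k-4)\le n^{-2}$. There are at most $n$ cells, so $\|\wt m-m\|_\infty\le C'h_0^s$ with probability at least $1-1/n$. The complement contributes $O(1/n)=o(b^\beta)$ to (\ref{goal}).

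From now on we condition on a pilot satisfying this bound, and consider $\wh F_q$ before truncation. Write $\|Z\|_2=(\E Z^2)^{1/2}$. The $D_{ja}$ are now independent, with means $\bar D_0=m_0-\wt m$ and $\bar D_j=m_j-m_{j-1}$. Put $\lambda=2^{s+(d+1)/2}$, so that $N_j^{-1/2}\le C\lambda^jh_j^s$. By Lemma \ref{Lfit} we can fix $A$, independently of $\eta$, such that for all $x,j,a$,
\begin{equation}
\frac{|\bar D_j(x)|}{b}\le u_j,\qquad
\frac{\|D_{ja}(x)\|_2}{b}\le\lambda^ju_j,\qquad
u_j:=\frac{Ah_j^s}{b}=\frac{\eta k2^{-js}}5 .
\label{D}
\end{equation}
Observe that $k_j\ge5u_j+j+\ell$.

\smallskip\noindent{\it The bias.} The expectation of the $j$th factor in (\ref{P}) is $\exp(z\bar D_j(x))\{1-R_j(z)\}$, where
$$
R_j(z)=\exp(-z\bar D_j(x))\sum_{r>k_j}\frac{(z\bar D_j(x))^r}{r!}.
$$
Since $\sum_{r>k_j}u_j^r/r!\le2^{-k_j}\exp(2u_j)$ and $\exp(3)<2^5$, we get $\|R_j\|_b\le2^{5u_j-k_j}\le2^{-j}$. The factors are independent and $\sum_j\bar D_j=m_J-\wt m$. Therefore
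$$
\E P_x(z)=\exp\big\{z\big(m_J(x)-\wt m(x)\big)\big\}\{1+Q_x(z)\},
\qquad \|Q_x\|_b\le\prod_{j\ge0}(1+2^{-j})\le C,
$$
and $Q_x$ has no term of degree at most $\ell$. Let $G=K_b*f$. Given all the fits, the mean of $\wh F_q$ is $\int Hg$, where
$$
H(x)=\big[P_x(\partial)G^{(q)}\big]\big(e-m(x)+\wt m(x)\big).
$$
Lemma \ref{Lker} gives, uniformly in $x$,
$$
\E H(x)=\big[G^{(q)}+Q_x(\partial)G^{(q)}\big]\big(e-\Delta(x)\big)=f^{(q)}\big(e-\Delta(x)\big)+O(b^{\beta-q}),
$$
where the term in $Q_x$ is bounded using the first inequality of (\ref{K2}). Thus $|\E\wh F_q-F^{(q)}(e)|\le Cb^{\beta-q}$.

\smallskip\noindent{\it The variance.} Write $P_x(z)=\sum_r\pi_r(x)z^r$, with $\pi_0=1$. Independence, Minkowski's inequality and (\ref{D}) give
$$
\sum_rb^{-r}\|\pi_r(x)\|_2\le\prod_{j=0}^J\sum_{r=0}^{k_j}\frac{(\lambda^ju_j)^r}{r!}\le\prod_{j=0}^J\lambda^{jk_j}\exp(u_j)=:B .
$$
The series $\sum_j(j+1)2^{-js}$ converges. Hence $\ln B\le C_1\eta k+C(J+1)^3$, where $C_1$ depends only on $s$ and $d$. As $J=O(\ln\ln n)$, we have $B\le n^{2C_1\eta}$ for large $n$.

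Because $f\le L$, (\ref{K1}) shows that the expected variance of $\wh F_q$ given the fits is at most
$$
\frac L\nu\sup_x\E\Big(\sum_r|\pi_r(x)|\,b^{-r-q-1/2}\Big)^2\le\frac{CB^2}{nb^{2q+1}} .
$$
The term of $H(x)$ with $r=0$ is not random, so the second inequality of (\ref{K2}) gives $\Var H(x)\le CB^2b^{2-2q}$. The partitions are nested, so the restrictions of $H$ to different $h_0$-cells are independent. Each such cell has $g$-measure at most $Lh_0^d$. Since $h_0^db^2\le C/n$,
$$
\Var\int Hg\le Ch_0^dB^2b^{2-2q}\le\frac{CB^2}{nb^{2q}} .
$$
Altogether $\Var\wh F_q\le Cb^{2\beta-2q}B^2/(nb^{2\beta+1})$. In Case II, $nb^{2\beta+1}=n^{\omega+o(1)}$ with $\omega=\{d-(2\beta-1)s\}/(2s+d)>0$. Fixing $\eta<\omega/(4C_1)$ proves (\ref{goal}).\eop

\subsection*{Proof of Proposition \ref{PM}}

In Case I, $\wh M_r$ is an empirical moment given $\wt m$, so $\E|\wh M_r-M_r|\le Cn^{-1/2}$.

Next, let $\bar m$ be the mean of an $(h,N)$-fit. Before truncation, $\wh M_r(h,N)$ has expectation $\E(Y-\bar m(X))^r$. By $(A_3)$ and Lemma \ref{Lfit}, its summands have bounded second moments. Its mean given the fits is $\int Hg$, where now
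$$
H(x)=\int\prod_{a=1}^r\big(y+m(x)-\wh m_a(x)\big)f(y)\,dy .
$$
Expanding the product of independent factors gives $\|H(x)-\E\varepsilon^r\|_2\le C(h^s+N^{-1/2})$. By independence across cells,
$$
\Var\wh M_r(h,N)\le C\big\{n^{-1}+h^d(h^{2s}+N^{-1})\big\}.
$$
This is at most $C(\ln n)^C/n$ for $(h_J,N_J)$ and for $(h_*,N_*)$. The first choice gives the bound for $\wh M_r$ in Case II.

With the second choice, $\wh\kappa_r$ estimates the $r$th cumulant of $\varepsilon+(m-\bar m)(X)$ with mean error $O(n^{-1/2}(\ln n)^C)$. Cumulants of independent variables add, so this cumulant is $\kappa_r+O(h_*^{rs})$. If $d\le4s$, then $h_*^{2s}\le Cn^{-1/2}(\ln n)^C$. If $r\ge4$, then $h_*^{rs}=o(n^{-4s/(4s+d)})$.

Finally, let $d>4s$ and $r\in\{2,3\}$. The conditional central moments of $Y$ of orders two and three are $\kappa_2$ and $\kappa_3$, and $p_0=g$. Hence
$$
\kappa_2p_0^3=p_2p_0^2-p_1^2p_0,\qquad
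\kappa_3p_0^3=p_3p_0^2-3p_2p_1p_0+2p_1^3 .
$$
Integrate these identities, note that $1\le\int p_0^3\le L^2$, and apply Lemma \ref{Lcub}.\eop

\subsection*{Proof of Proposition \ref{PL}}

In this proof and the next, $g\equiv1$ and $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. We use Le Cam's argument in the following form. Suppose that two priors have fixed error densities $f_+$ and $f_-$, give mass $1-o(1)$ to $\mathcal P$, and induce laws of the sample within total variation distance $1/2$. Then $\cR_n\ge c|f_+(e)-f_-(e)|$.

Fix a $C^\infty$ function $\chi\ge0$, supported in $(-1,1)^d$, with $\sum_{v\in\mathbb Z^d}\chi^2(x-v)=1$. Let $\chi_v(x)=\chi(x/h-v)$, keeping the $O(h^{-d})$ indices $v$ for which $\chi_v$ is not identically zero on $[0,1]^d$. At most $2^d$ of these functions are nonzero at any point. If $\max_v|\xi_v|\le2c_1h^s$ with $c_1$ small, then $\sum_v\xi_v\chi_v$ and $\sum_v\xi_v\chi_v^2$ belong to $\cH^s(L)$.

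\smallskip\noindent{\it The two priors.} Let $h=(\ln n/n)^{1/(2s+d)}$ and $N=nh^d=h^{-2s}\ln n$. Let $\phi(x)$ be the vector with coordinates $\phi_v(x)=\chi_v^2(x)$; these sum to one. Under both priors,
$$
m(x)=\xi^\top\phi(x),\qquad \xi_v\ \text{independent and normal with mean $0$ and variance $c_1^2/N$}.
$$
Each $|\xi_v|$ exceeds $2c_1h^s$ with probability at most $2n^{-2}$, so $(A_2)$ holds with probability $1-o(1)$.

Since $\beta>1$, we can fix $\theta\in(0,1)$ with $\theta+\beta>2$. For constants $\Lambda\ge1$ and $c_2\le1$, put
$$
T=\Lambda\sqrt{N\ln n}=\Lambda/\rho_n,\qquad w=T^{-\theta},\qquad p=c_2wT^{-\beta},\qquad \iota=\exp(-T^2w^2/2),
$$
$$
f_\pm(y)=(1-p)\varphi_1(y-y_0)+p\,\varphi_w(y-e)\,\frac{1\pm\cos(T(y-e))}{1\pm\iota},\qquad y_0=-\frac{pe}{1-p}.
$$
These are centered densities, and they satisfy $(A_3)$ for large $n$. As $1/w\le T$, the $r$th derivative of the second term is bounded by $Cc_2T^{r-\beta}$ for $r\le\ell+1$. Its $\ell$th derivative therefore has increments at most $Cc_2T^{\ell-\beta}\min(1,T|y-y'|)\le Cc_2|y-y'|^{\beta-\ell}$. So $(A_4)$ holds for small $c_2$. Moreover
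$$
f_+(e)-f_-(e)=\frac{2p\varphi_w(0)}{1+\iota}\ge cT^{-\beta}.
$$
It suffices to show that, for some fixed $\Lambda$, the total variation distance between the two laws of the sample tends to zero.

\smallskip\noindent{\it Conditioning.} Mark $i$ when $\varepsilon_i$ is drawn from the second component of $f_\pm$. The covariates and marks are independent of $\xi$ and have the same law under both priors. Since $T\ge\sqrt N$,
$$
nph^d\le N^{1-(\theta+\beta)/2}\le n^{-\zeta},\qquad\zeta=\frac{(\theta+\beta-2)s}{2s+d}.
$$
By Lemma \ref{Lclu} and the Chernoff bound, with probability $1-o(1)$ all clusters have at most $R$ elements and the support of each $\phi_v$ contains at most $2^{d+1}N$ covariates. We condition on covariates and marks with these properties.

Let $\sigma_i=w$ if $i$ is marked and $\sigma_i=1$ otherwise. The marked points in the support of $\phi_v$ belong to one cluster, and $R/w^2=o(N)$ because $\theta<1$. Hence, for large $n$,
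\begin{equation}
\max_v\sum_i\sigma_i^{-2}\phi_v(X_i)\le2^{d+2}N .
\label{info}
\end{equation}

\smallskip\noindent{\it A Gaussian reference law.} Write $\mathbf Y=(Y_1,\ldots,Y_n)$. Let $\Q$ be the law of $(\xi,\mathbf Y)$ when the errors are independent, of each other and of $\xi$, with law $N(e,w^2)$ if marked and $N(y_0,1)$ otherwise. Under the prior with sign $\pm$, the law of $(\xi,\mathbf Y)$ has $\Q$-density $\prod_\cC Z_\cC^\pm$. Here the product is over clusters and
$$
Z_\cC^\pm=\prod_{i\in\cC}\frac{1\pm\cos V_i}{1\pm\iota},\qquad V_i=T\big(Y_i-\xi^\top\phi(X_i)-e\big).
$$
Under $\Q$ these variables are nonnegative, have mean one, and are independent across clusters.

Under $\Q$, the law of $\xi$ given $\mathbf Y$ is Gaussian with precision matrix
$$
c_1^{-2}N\,\mathrm{Id}+\sum_i\sigma_i^{-2}\phi(X_i)\phi(X_i)^\top .
$$
Jensen's inequality gives $(a^\top\phi(x))^2\le\sum_va_v^2\phi_v(x)$ for every vector $a$. By (\ref{info}), the eigenvalues of the precision matrix are therefore at most $C_2N$, where $C_2=c_1^{-2}+2^{d+2}$. On an enlarged space we can thus write $\xi=\xi'+\xi''$, where $\xi''$ is independent of $(\mathbf Y,\xi')$ and has independent centered normal coordinates of variance $1/(C_2N)$.

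Set $\bar Z_\cC^\pm=\E_\Q[Z_\cC^\pm\,|\,\mathbf Y,\xi']$. Different clusters involve disjoint sets of coordinates of $\xi''$. So the conditional expectation of any product of $Z_\cC^\pm$ over distinct clusters, with arbitrary signs, is the corresponding product of the $\bar Z_\cC^\pm$. In particular, each such product of the $\bar Z_\cC^\pm$ has $\Q$-mean one. Changing the sign one cluster at a time, we bound the total variation distance between the two laws of $\mathbf Y$ by
\begin{equation}
\E_\Q\Big|\prod_\cC\bar Z_\cC^+-\prod_\cC\bar Z_\cC^-\Big|\le\sum_\cC\big\|\bar Z_\cC^+-\bar Z_\cC^-\big\|_\infty .
\label{hyb}
\end{equation}

\smallskip\noindent{\it One cluster.} Products of an even number of cosines cancel in the difference. Since $|\cC|\le R$,
$$
Z_\cC^+-Z_\cC^-=2\sum_{S\subset\cC,\ |S|\text{ odd}}\ \prod_{i\in S}\cos V_i+O(\iota).
$$
Each product is an average of terms $\exp(\mathrm i\sum_{i\in S}\alpha_iV_i)$ with $\alpha_i=\pm1$. Such a term depends on $\xi''$ only through the factor $\exp(-\mathrm iTU^\top\xi'')$, where $U=\sum_{i\in S}\alpha_i\phi(X_i)$. The coordinates of $U$ sum to the odd integer $\sum_{i\in S}\alpha_i$, and at most $2^dR$ of them are nonzero. Thus $\|U\|^2\ge1/(2^dR)$, and
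$$
\big|\E_\Q\exp(-\mathrm iTU^\top\xi'')\big|=\exp\Big(-\frac{T^2\|U\|^2}{2C_2N}\Big)\le n^{-\Lambda^2/(2^{d+1}RC_2)} .
$$
Neither $R$ nor $C_2$ depends on $\Lambda$, so we can fix $\Lambda$ to make this at most $n^{-2}$. Also $\iota=o(n^{-2})$, because $Tw=T^{1-\theta}$ exceeds a positive power of $n$. There are at most $n$ clusters, so (\ref{hyb}) is $O(1/n)$. Averaging over covariates and marks completes the proof.\eop

\subsection*{Proof of Proposition \ref{PV}}

The first term is classical. Take $m=0$, $b=n^{-1/(2\beta+1)}$, and an even, compactly supported $C^\infty$ function $\Psi$ with $\int\Psi=0$ and $\Psi(0)=1$. For small $c$, the densities $\varphi_1$ and $\varphi_1+cb^\beta\Psi((\cdot-e)/b)$ satisfy $(A_3)$ and $(A_4)$. They differ by $cb^\beta$ at $e$, and their $\chi^2$ divergence is at most $Cc^2/n$. This gives the first term, which dominates when $d\le4s$.

For $d>4s$ we follow the two steps of Shen et al.\ (2020), using overlapping bumps to keep the design uniform. Let $h=n^{-2/(4s+d)}$, and fix an integer $q$ with $nh^{2qs}\to0$. Let the $\xi_v$ be independent, with the $q$-point Gauss--Hermite law. This law has finite support and the same moments as $N(0,1)$ up to order $2q-1$. Choose $\sigma\in\{1,2\}$ with $\sigma\ne|e|$, and put $\tau=c_3h^s$. We compare
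$$
m=0,\quad f=\varphi_\sigma\qquad\text{with}\qquad m=\sigma\tau\sum_v\xi_v\chi_v,\quad f=\varphi_{\sigma\sqrt{1-\tau^2}} .
$$
Both are in $\mathcal P$ for small $c_3$. Since $\sigma\ne|e|$, the two values of $f(e)$ differ by at least $c\tau^2\asymp n^{-4s/(4s+d)}$. Lemma \ref{Lclu} applies with $p=1$, so we may condition on a design whose clusters have at most $R$ elements.

Suppose first that the $\xi_v$ are standard normal. Then $\mathbf Y/\sigma$ has law $N(0,\mathrm{Id})$ or $N(0,\mathrm{Id}+\tau^2W)$. Here $W_{ii}=0$, and for $i\ne j$ the entry $W_{ij}=\sum_v\chi_v(X_i)\chi_v(X_j)$ lies in $[0,1]$ and vanishes unless $i$ and $j$ are joined. The eigenvalues of $W$ are bounded by $R$ in absolute value. As $x-\ln(1+x)\le x^2$ for $|x|\le1/2$, the Kullback--Leibler divergence of the second law from the first is at most $\tau^4\sum_{i,j}W_{ij}^2$. The expectation of this bound over the design is at most $\tau^4n^2(4h)^d=4^dc_3^4$. By Pinsker's inequality, the averaged total variation distance is at most $1/4$ for small $c_3$.

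Now replace the normal $\xi_v$ by Gauss--Hermite variables, one at a time. At most $2^dn$ of them affect $\mathbf Y$. Given the others, $\xi_v$ shifts the Gaussian law of $\mathbf Y/\sigma$ by $\tau\xi_v$ times a vector of length at most $\sqrt R$. Expand the shifted density in $\tau\xi_v$ to order $2q-1$. The remainder has $L^1$ norm at most $C|\tau\xi_v|^{2q}$, because the $L^1$ norms of the directional derivatives of a spherical Gaussian density do not depend on the dimension. The polynomial part has the same expectation under both laws of $\xi_v$. All the replacements together therefore cost $O(n\tau^{2q})=o(1)$ in total variation.\eop

\section*{Appendix: Proofs of the intermediate results}

\subsection*{Proof of Lemma \ref{Lfit}}

The $N$ covariates used in $S$ are i.i.d., with density at least $L^{-2}$ relative to the uniform law on $S$. So the eigenvalues of $\E\Gamma$ are at least $L^{-2}$. Since $\psi$ is bounded, Hoeffding's inequality for the entries of $\Gamma$ shows that the fit is set to zero with probability at most $C\exp(-cN)$. This is smaller than any fixed power of $h$, and $|m|\le L$, so this event is negligible in both bounds.

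On the complement, which depends only on the covariates, let $m^*$ be the Taylor polynomial of $m$ of degree $\lceil s\rceil-1$ at the center of $S$. Then $\sup_S|m-m^*|\le Ch^s$ and
$$
\wh m(x)-m^*(x)=\psi(x)^\top\Gamma^{-1}\frac1N\sum_i\psi(X_i)\big\{\varepsilon_i+(m-m^*)(X_i)\big\},\qquad\|\Gamma^{-1}\|\le2L^2 .
$$
The terms in $m-m^*$ contribute $O(h^s)$ uniformly on $S$. Given the covariates, the vector $N^{-1}\sum_i\psi(X_i)\varepsilon_i$ is centered. Its $2\ell$th moment is $O(N^{-\ell})$, by the Marcinkiewicz--Zygmund inequality and $(A_3)$. Both bounds follow.\eop

\subsection*{Proof of Lemma \ref{Lker}}

The kernel $K$ is a Schwartz function with integral one and vanishing moments of all positive orders. Taylor's formula gives the first bound of (\ref{K1}), and Plancherel's identity gives the second. Next, $\|G'\|_\infty\le L\int|K|$ and
$$
|G^{(\ell+1)}(y)|=\Big|\int K_b'(t)\big\{u^{(\ell)}(y-t)-u^{(\ell)}(y)\big\}\,dt\Big|\le Cb^{\beta-\ell-1}.
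$$
Bernstein's inequality states that $\|v'\|_\infty\le b^{-1}\|v\|_\infty$ for every bounded $v$ whose Fourier transform is supported in $[-1/b,1/b]$. Applying it repeatedly to $G^{(\ell+1)}$ and $G'$ gives (\ref{K2}).

By (\ref{K2}), each derivative of $G$ is the sum of its Taylor series on all of $\R$, and the double series $\sum_{r,j}a_rt^jG^{(q+r+j)}(y)/j!$ converges absolutely. Summing it first over $j$, or by the value of $r+j$, gives the two sides of the last identity.\eop

\subsection*{Proof of Lemma \ref{Lcub}}

We first show that for any $u,v,w\in\cH^s(1)$,
\begin{equation}
\Big|\int uvw-\int(\Pi_tu)(\Pi_tv)(\Pi_tw)\Big|\le Ct^{2s}.
\tag{1}\label{tri}
\end{equation}
Let $u^\perp=u-\Pi_tu$. The kernel of $\Pi_t$ is bounded by $Ct^{-d}$, vanishes for points in different cells, and reproduces polynomials of degree less than $s$. Hence $\|u^\perp\|_\infty\le Ct^s$. Expand the second integral using $\Pi_tu=u-u^\perp$, and likewise for $v$ and $w$. Terms with at least two remainders are $O(t^{2s})$. For a term with one remainder, orthogonality gives $\int u^\perp vw=\int u^\perp(vw)^\perp=O(t^{2s})$, since $vw\in\cH^s(C)$. This proves (\ref{tri}).

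Now take $(u,v,w)=(p_{q_1},p_{q_2},p_{q_3})$. These functions are in $\cH^s(C)$, since $p_q$ is $g$ times a polynomial in $m$ with bounded coefficients. Put $u_j=\Pi_{t_j}u=\E\wh u_j$, and define $v_j,w_j$ similarly. On a $t_0$-cell rescaled to the unit cube, $u-u_0$ belongs to $\cH^s(Ct_0^s)$. Indeed this is true of $u$ minus its Taylor polynomial, and the projection of that difference is a polynomial bounded by $Ct_0^s$. Also $\Pi_{t_j}(u-u_0)=u_j-u_0$. Applying (\ref{tri}) on each rescaled cell gives, for $j=1,2$,
$$
\Big|\int(u-u_0)(v-v_0)(w-w_0)-\int(u_j-u_0)(v_j-v_0)(w_j-w_0)\Big|\le Ct_0^{3s}(t_j/t_0)^{2s}.
$$
The three subsamples are independent, so the bias of (\ref{Theta}) is $O(t_2^{2s}+t_0^st_1^{2s})$. This is $O(t_2^{2s})$, because $t_1^2\asymp t_0t_2$ and $t_0^2\le Ct_2$.

For the variance, expand (\ref{Theta}) into terms $\int\wh u_{j_1}\wh v_{j_2}\wh w_{j_3}$. Among those with no index equal to $0$, only $\int\wh u_1\wh v_1\wh w_1$ survives. In each remaining term, the two largest of the three sides, say $t\ge t'$, thus satisfy $tt'\ge t_0t_2$ and $t'\ge t_2$. After relabelling, the term is a three-sample $U$-statistic with kernel $y_1^{q_1}y_2^{q_2}y_3^{q_3}W(x_1,x_2,x_3)$. Here $|W|\le C(tt')^{-d}$, and $W=0$ unless $x_1,x_3$ share a $t$-cell and $x_2,x_3$ share a $t'$-cell.

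Both $g$ and $\E[Y^{2\ell}|X]$ are bounded. The conditional expectations of the kernel given one, two and three observations therefore have second moments at most $C$, $C(t')^{-d}$ and $C(tt')^{-d}$ respectively. By Hoeffding's decomposition, the variance of the term is at most
$$
C\Big(\frac1n+\frac1{n^2t_2^d}+\frac1{n^3t_0^dt_2^d}\Big)\le Cn^{-8s/(4s+d)},
$$
where $d>4s$ is used to absorb $1/n$. Since $t_2^{2s}\asymp n^{-4s/(4s+d)}$, the lemma follows.\eop

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

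Efromovich, S. (2005). Estimation of the density of regression errors. \emph{Ann. Statist.} 33.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19.

Gy\"orfi, L. and Walk, H. (2013). Rate of convergence of the density estimation of regression residual. \emph{Stat. Risk Model.} 30.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection. \emph{Math. Methods Statist.} 18.

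Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Samb, R. (2011). Nonparametric kernel estimation of the error density. arXiv:1108.1945.

Samb, R. (2012). Auxiliary results for ``Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals''. arXiv:1203.5648.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48.

Tchetgen, E., Li, L., Robins, J. and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. \emph{Statist. Probab. Lett.} 78.

}

\end{document}
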